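\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}

\title{\textbf{Finite-Sample Sharp Historical Transport}\\[0.6em]
\large\normalfont Optimal Recovery of the Identified Set in Distributional Pre-Trend Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Historical transport bounds a counterfactual distribution by mixing pre-policy gaps between two groups and discarding mixtures that have negative mass. Hounyo (2026) proves that the resulting set is sharp when the population is known. We prove the finite-sample form of that theorem. From $n$ units per group, $K$ outcome cells and $J$ historical dates, we construct a set that contains every admissible mixture, and only mixtures that become admissible once a share $\tau$ of comparison outcomes is revised. The smallest attainable $\tau$ has order $\min\{1,\,K/(nL)+\sqrt{K/(nL^3)}+\sqrt{\log J/n}\}$, where $L=\log(e+K/J)$. This holds for all $n$, $K$ and $J$, under any dependence across dates. With few dates, the set can be recovered from fewer observations than there are cells. With as many dates as cells, a plug-in rule is optimal. Rate-optimal policy bounds and falsification tests follow.
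\end{abstract}

\section{Introduction}

To learn how a policy moves a distribution of wages or earnings, one needs the distribution that the treated group would have had without it. Historical transport builds this counterfactual from the comparison group and from past gaps between the groups. Let $\mu_{g,t}$ be the observed outcome law of group $g$ at date $t$, with $g=1$ treated and $t=1$ after the policy. The candidates are
\begin{equation}\label{eq:cand}
\mu_\lambda=\mu_{0,1}+\sum_{s\in S}\lambda_s(\mu_{1,s}-\mu_{0,s}),
\end{equation}
where $\lambda$ is a probability vector on a set $S$ of $J$ pre-policy dates. A candidate can have negative mass. The main theorem of Hounyo (2026) says that the candidates without negative mass, called coherent, form the sharp identified set.

That theorem takes the laws in \eqref{eq:cand} as known. Yet coherence matters most on fine grids, where cells are poorly estimated. In that paper's minimum-wage application it changes nothing on 7 cells and halves a bound on 118. The confidence regions given there cover the sharp set, but they can also contain candidates that are far from coherent. We determine how much of the sharpness theorem survives sampling.

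\paragraph{What the paper does.} Sharpness has two halves: no admissible candidate is lost, and every retained candidate is generated by a model that fits the data. We call a set computed from a sample $\tau$-sharp if, with high probability, the first half holds exactly and the second holds after revising the outcomes of a share $\tau$ of comparison units. The population theorem is the case $\tau=0$ (Proposition~\ref{prop:revision}).
\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=3pt]
\item \emph{The optimal resolution.} With $n$ units per group and $K$ cells, the smallest attainable $\tau$ is, up to constants,
\begin{equation}\label{eq:rate}
\rho(n,K,J)=\min\Bigl\{1,\ \frac K{nL}+\sqrt{\frac K{nL^3}}+\sqrt{\frac{\log J}{n}}\Bigr\},\qquad L=\log\Bigl(e+\frac KJ\Bigr)
\end{equation}
(Theorem~\ref{thm:main}). There is no condition on the cell probabilities, the shape of the sharp set, or the relative sizes of $n$, $K$ and $J$.
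\item \emph{Short histories.} For $J\le\sqrt K$, a small resolution $\tau$ requires and is attained by a sample of order
\[
\frac K{\tau\log K}+\frac K{\tau^2\log^3K}.
\]
Estimating the laws themselves to accuracy $\tau$ takes order $K/\tau^2$. The finite-sample region of Hounyo (2026) needs at least order $K^2/\tau^2$ (Proposition~\ref{prop:dkw}).
\item \emph{Long histories.} The gain is governed by the number of cells per date and disappears when $J$ is of order $K$. This loss is the price of recovering the whole set. It is absent when weights are judged one at a time.
\item \emph{Bounds and tests.} The construction gives confidence intervals for outcome shares and a falsification test. Both are rate-optimal for short histories (Corollaries~\ref{cor:bounds} and~\ref{cor:test}).
\end{itemize}

\paragraph{Related literature.} The model is that of Hounyo (2026), which builds on the scalar restriction of Ban et al.\ (2026). With one date, coherence is the testable implication of Roth and Sant'Anna (2023). Covering a whole identified set follows Chernozhukov, Hong and Tamer (2007), and Imbens and Manski (2004) distinguish it from covering a point. Chernozhukov, Chetverikov and Kato (2019), Belloni, Bugni and Chernozhukov (2018) and Bai et al.\ (2026) give valid procedures for large systems of inequalities. Armstrong (2014) discusses minimax power in the one-sided $L^1$ norm, which is the norm we use.

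Two of our tools come from the estimation of nonsmooth functionals: unbiased estimation of a smooth surrogate after a pilot step, and priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016). The scale $K/\log K$ goes back to Valiant and Valiant (2011). Jiao, Han and Weissman (2018) show that an $L^1$ distance on $K$ cells is estimated at the optimal rate $\sqrt{K/(n\log n)}$ when $n\gtrsim K/\log K$ and $\log n\lesssim\log K$. For fixed $J$ and $n\ge K\log K$ in that range, \eqref{eq:rate} is smaller by a factor $\log K$. Canonne et al.\ (2022) and Kania et al.\ (2025) study tolerant tests of a given distribution.

The closest work tests nonnegativity in Gaussian models. Juditsky and Nemirovski (2002) introduced one-sided priors of the kind in Lemma~\ref{lem:priors}. Blanchard, Carpentier and Gutzeit (2018) use them to bound the Euclidean separation rate for a $K$-dimensional orthant between $\sqrt{K/(n\log^3K)}$ and $\sqrt{K/n}$. The exponent three in our lower bound is therefore anticipated. To our knowledge, what is new is the matching rate for an entire identified set, its dependence on $K/J$, and its validity for sparse cells and dependent histories.

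Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} states the main theorem and its consequences, and Section~\ref{sec:inference} constructs the procedure. The Appendix contains the longer proofs, including the lower bound.

\section{Model}\label{sec:model}

\subsection{Setup}

A unit has a group label $G\in\{0,1\}$, potential outcomes $Y_t(0),Y_t(1)$ in a standard Borel space $\mathcal Y$, and observed outcomes $Y_t$. Let $P$ be the observed law, $\mu^0_{g,t}$ the law of $Y_t(0)$ in group $g$, and $\Delta_S$ the simplex of weights on $S$. We maintain the two assumptions of Hounyo (2026).

\begin{assumption}\label{ass:basic}
Both groups have positive probability and units do not interfere. Before date $1$, $Y_t=Y_t(0)=Y_t(1)$. At date $1$, $Y_1=Y_1(G)$.
\end{assumption}

\begin{assumption}[Historical transport]\label{ass:hull}
For some $\lambda\in\Delta_S$, $\mu^0_{1,1}-\mu^0_{0,1}=\sum_s\lambda_s(\mu^0_{1,s}-\mu^0_{0,s})$.
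\end{assumption}

We write $[x]_\pm=\max(\pm x,0)$, $\mu=\mu^+-\mu^-$ for the Jordan decomposition, and $d_\TV$ for the largest difference between two measures on an event.

\subsection{The sharp set and its neighborhoods}

Define the deficit of a weight and its sublevel sets by
\[
b(\lambda)=\mu_\lambda^-(\mathcal Y)\in[0,1],\qquad \Lambda_\tau(P)=\{\lambda\in\Delta_S:\ b(\lambda)\le\tau\}.
\]
Theorem~1 of Hounyo (2026) states that the laws $\mu^0_{1,1}$ compatible with $P$ and Assumptions~\ref{ass:basic}--\ref{ass:hull} are exactly $\{\mu_\lambda:\lambda\in\Lambda_0(P)\}$.

The larger sets have a similar meaning. A \emph{$\tau$-revision} of $P$ is a law obtained by changing the date-$1$ outcome of at most a share $\tau$ of comparison units and nothing else.

\begin{proposition}[Sharpness up to a revision]\label{prop:revision}
A weight $\lambda$ belongs to $\Lambda_\tau(P)$ if and only if some joint law of potential outcomes satisfies Assumption~\ref{ass:basic}, satisfies Assumption~\ref{ass:hull} with weight $\lambda$, and reproduces a $\tau$-revision of $P$.
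\end{proposition}

\begin{proof}
Given such a law, its counterfactual is a probability measure within $d_\TV$-distance $\tau$ of $\mu_\lambda$. Evaluating both on a Hahn-negative set of $\mu_\lambda$ gives $b(\lambda)\le\tau$.

Conversely, let $b=b(\lambda)\le\tau$, $\nu=\mu_\lambda-\mu_{0,1}$ and $\chi=\nu^-$. Then $\chi(\mathcal Y)\le1$ and $(\mu_{0,1}-\chi)^-=\mu_\lambda^-$, so $(\mu_{0,1}-\chi)^+$ has mass at least $b$. Let $\chi'$ be its multiple of mass $b$. Select each comparison unit with probability $(d\chi'/d\mu_{0,1})(Y_1)$ and redraw its outcome from $\mu_\lambda^-/b$, doing nothing if $b=0$. The revised law $\mu'=\mu_{0,1}-\chi'+\mu_\lambda^-$ dominates $\chi$, so $\mu'+\nu$ is a probability measure. As in the population theorem, complete the model by drawing the missing potential outcomes independently from $\mu'+\nu$.
\end{proof}

\subsection{Sampling and resolution}

Unless stated otherwise, the outcome is recorded on $K\ge2$ cells. Let $p_{g,t}$ and $z_\lambda$ be the cell vectors of $\mu_{g,t}$ and $\mu_\lambda$, so that $b(\lambda)=\sum_k[z_{\lambda,k}]_-$. A subscript $s$ in place of $\lambda$ means the weight concentrated on date $s$.

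We observe two independent samples, one from each group, of $n$ i.i.d.\ outcome histories. Dependence within a history is arbitrary. Repeated cross-sections of size $n$ are the special case of independent dates.

Fix $\alpha\in(0,1/2)$. A possibly randomized rule $\widehat\Lambda\subseteq\Delta_S$ is \emph{$\tau$-sharp} if
\begin{equation}\label{eq:sharp}
\Pp\bigl\{\Lambda_0(P)\subseteq\widehat\Lambda\subseteq\Lambda_\tau(P)\bigr\}\ge1-\alpha\qquad\text{for every }P.
\end{equation}
The events involved are assumed measurable. The \emph{resolution} $\tau^*(n,K,J)$ is the infimum of the $\tau$ for which such a rule exists. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between uses.

Hausdorff distance to the sharp set cannot replace \eqref{eq:sharp}. Take $p_{0,1}=(0,1,0)$, one date with no gap, and a second with treated law $(0,0,1)$ and comparison law $(\epsilon,1-\epsilon,0)$. The sharp set is a point for $\epsilon>0$ and the segment from $(0,1,0)$ to $(0,0,1)$ for $\epsilon=0$. The two samples are within $n\epsilon$ in total variation, so no uniform Hausdorff rate exists.

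\section{Sharp Identification in Finite Samples}\label{sec:main}

\subsection{The optimal resolution}

\begin{theorem}[Finite-sample sharp identification]\label{thm:main}
For all $n\ge1$, $K\ge2$ and $J\ge1$,
\[
c\,\rho(n,K,J)\le\tau^*(n,K,J)\le C\,\rho(n,K,J).
\]
For $J\ge2$, the lower bound holds even if \eqref{eq:sharp} is required only of laws with independent dates and $\Lambda_0(P)\ne\varnothing$.
\end{theorem}

The upper bound is proved in Section~\ref{sec:inference} and the lower bound in Appendix~\ref{sec:lower}. By Proposition~\ref{prop:revision}, each weight that our rule retains comes from a model that satisfies both assumptions exactly and reproduces $P$ up to a $C\rho$-revision. No rule can make this statement with $c\rho$.

The first term of \eqref{eq:rate} exceeds the second when there are fewer than $L$ observations per cell. The third matters only when $J$ is exponentially large in $K$. For $J\ge K$, the rate is of order $\min\{1,\sqrt{(K+\log J)/n}\}$.

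Suppose instead that each weight need only be classified correctly with probability $1-\alpha$, one at a time. Drawing each unit's historical date from $\lambda$ turns this into a problem with one date. Resolution $C\rho(n,K,1)$ is then attainable for every $J$. The dependence on $J$ in Theorem~\ref{thm:main} thus comes entirely from recovering the whole set.

\subsection{Policy bounds and falsification}

Order the cells and let $A_k$ be the union of the first $k$. Let $\Theta_\tau(k)$ be the set of values $Q(A_k)$ over probability laws $Q$ with $d_\TV(Q,\mu_\lambda)\le\tau$ for some $\lambda$. This is the relaxed bound of Hounyo (2026, Section~5). It is a possibly empty interval, and $\Theta_0(k)$ is the sharp bound.

\begin{corollary}[Bounds on outcome shares]\label{cor:bounds}
There are intervals $\widehat\Theta(k)$ such that, for every $P$,
\[
\Pp\bigl\{\Theta_0(k)\subseteq\widehat\Theta(k)\subseteq\Theta_{C\rho}(k)\text{ for all }k<K\bigr\}\ge1-\alpha .
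\]
If $K\ge C$ and $2\le J\le\sqrt K$, there is a cutoff at which no rule achieves this with $c\rho$, even if the model is known to hold.
\end{corollary}

\begin{proof}
If $\rho=1$, use $[0,1]$. Otherwise take $\widehat\Lambda$ from Theorem~\ref{thm:main} at level $\alpha/2$, and let $\widehat\mu_\lambda$ be the empirical version of \eqref{eq:cand}. Apply the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality (Massart, 1990) to its $2J+1$ laws. With probability at least $1-\alpha/2$, $|\widehat\mu_\lambda(A_k)-\mu_\lambda(A_k)|\le\varepsilon$ for all $\lambda$ and $k$, where $\varepsilon=C\sqrt{\log(eJ)/n}\le C\rho$.

Let $\widehat\Theta(k)$ be the convex hull of the points $x\in[0,1]$ within $\varepsilon$ of $\widehat\mu_\lambda(A_k)$ for some $\lambda\in\widehat\Lambda$. The first inclusion is immediate. For the second, $Q=\mu_\lambda^+/\{1+b(\lambda)\}$ is a law at distance $b(\lambda)$ from $\mu_\lambda$, so $|x-Q(A_k)|\le b(\lambda)+2\varepsilon$. Moving this much mass across the cutoff gives a law with share $x$, within $2b(\lambda)+2\varepsilon\le C\rho$ of $\mu_\lambda$. The last claim is proved in Appendix~\ref{sec:endpoint}.
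\end{proof}

\begin{corollary}[Optimal falsification]\label{cor:test}
Rejecting the model when $\widehat\Lambda=\varnothing$ has size at most $\alpha$, and power at least $1-\alpha$ whenever $\min_\lambda b(\lambda)>C\rho$. If $J\le\sqrt K$, no test achieves this with $c\rho$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:sharp}. For the second, apply a test to one-date data with the date repeated $J$ times. If it has the stated properties at separation $\tau$, retaining the single weight when the test accepts is a $\tau$-sharp rule. Hence $\tau\ge c\rho(n,K,1)$, which is of the order of $\rho(n,K,J)$ for $J\le\sqrt K$.
\end{proof}

\subsection{Grids}

The population set on an arbitrary outcome space is recovered in the limit.

\begin{corollary}[Arbitrary outcome spaces]
Fix $J$. Let $\Pi_n$ be nested partitions that generate the $\sigma$-field of $\mathcal Y$ and have $o(n\log n)$ cells, and let $\widehat\Lambda_n$ be the rule of Theorem~\ref{thm:main} on $\Pi_n$. For every $P$, every open $O\supseteq\Lambda_0(P)$ and all large $n$,
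\[
\Pp\{\Lambda_0(P)\subseteq\widehat\Lambda_n\subseteq O\}\ge1-\alpha .
\]
If $\mathcal Y$ is infinite, no rule is $\tau$-sharp on $\mathcal Y$ for $\tau<c$, whatever $n$.
\end{corollary}

\begin{proof}
The grid deficits increase to $b$ by martingale convergence, and uniformly on $\Delta_S$ by Dini's theorem. The continuous function $b$ is bounded away from zero on the compact set $\Delta_S\setminus O$, while $\rho\to0$. For the last claim, restrict attention to laws on $K$ points and let $K\to\infty$ in Theorem~\ref{thm:main}.
\end{proof}

Bands for distribution functions are much less precise. The finite-sample rule of Hounyo (2026, Theorem~6) retains $\lambda$ when the distribution function of $\widehat\mu_\lambda$ is uniformly within $3r_n$ of a proper one, where $r_n^2=\log\{(4J+2)/\alpha\}/(2n)$.

\begin{proposition}[Resolution of the DKW region]\label{prop:dkw}
Let $K\ge3$ and $k=\lfloor(K-1)/2\rfloor$. That rule is not $\tau$-sharp for any $\tau<\min\{1,kr_n\}$.
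\end{proposition}

\begin{proof}
Put $\gamma=\min\{1,kr_n\}$ and concentrate all treated laws on cell $K$. Let $p_{0,1}$ spread mass $\gamma$ evenly over the odd cells among the first $2k$, and let each $p_{0,s}$ do the same over the even ones. Both put their remaining mass on cell $K$. Every weight has deficit $\gamma$, but its distribution function is within $\gamma/k\le r_n$ of that of a point mass at $K$. With probability at least $1-\alpha>\alpha$, sampling adds at most $2r_n$ and every weight is retained.
\end{proof}

\section{Inference}\label{sec:inference}

The procedure splits each sample in two. The first half sorts the weights into classes on which the deficit is nearly constant. The second half tests one weight from each class. We describe the test first.

\subsection{A score for negative mass}

We need a score that detects negative mass and is small on nonnegative cells. It need not approximate the deficit. Let
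\[
f(y)=\sum_{j\ge0}\frac{y^j}{(2j)!}=\begin{cases}\cosh\sqrt y,&y\ge0,\\ \cos\sqrt{-y},&y<0.\end{cases}
\]
For $\delta>0$, the function $F(u)=\delta f(u/\delta)$ satisfies
\begin{equation}\label{eq:F}
F(u)\ge\tfrac12[u]_+-\delta\quad\text{for all }u,\qquad F(u)\le\delta\cosh1\quad\text{for }u\le\delta .
\end{equation}
For counts $X,X'$, define $Q_j$ by $(1+a)^X(1-a)^{X'}=\sum_jQ_ja^j/j!$ and put
\[
\phi_\delta(X,X')=\sum_{j\ge0}\frac{Q_j}{(2j)!\,\delta^{j-1}}.
\]
The sum is finite because $Q_j=0$ for $j>X+X'$.

\begin{lemma}[Unbiased score]\label{lem:score}
Let $X,X'$ be independent Poisson variables with means $x,x'$, and put $u=x-x'$ and $w=x+x'$. Then
\[
\E\phi_\delta=F(u),\qquad \E\phi_\delta^2\le\delta^2\exp\bigl\{2\sqrt{[u]_+/\delta}+3(w/\delta^2)^{1/3}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $V_i$ have the $\mathrm{Beta}(1/2,i)$ law, $i\ge1$. In rising factorials, $\E V_i^j=(1/2)_j/(i+1/2)_j$ and $(2j)!=4^jj!\,(1/2)_j$. Comparing coefficients gives $f^{(i)}(y)=\frac{i!}{(2i)!}\E f(yV_i)$. Therefore
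\begin{equation}\label{eq:deriv}
|f^{(i)}(y)|\le e^{\sqrt{[y]_+}}/i!\qquad(i\ge0).
\end{equation}
The Poisson generating function gives
\[
\E\bigl[(1+a)^X(1-a)^{X'}(1+a')^X(1-a')^{X'}\bigr]=e^{u(a+a')+waa'}.
\]
Compare coefficients again. For a polynomial $\varphi(u)=\sum c_ju^j$, the variable $\sum c_jQ_j$ has mean $\varphi(u)$ and second moment $\sum_iw^i\varphi^{(i)}(u)^2/i!$.

The $i$th derivative of any block of the Taylor series of $F$ is at most $F^{(i)}(|u|)$ in absolute value. By \eqref{eq:deriv} and dominated convergence, the partial sums of $\phi_\delta$ converge in $L^2$ and both formulas extend to $F$. Now use \eqref{eq:deriv} and $\sum_iy^i/(i!)^3\le\exp(3y^{1/3})$.
\end{proof}

The cube root is the source of $L^3$ in \eqref{eq:rate}. A scale $\delta$ that is smaller than the noise $\sqrt w$ by a factor $\ell^{3/2}$ inflates the variance only by $e^{O(\ell)}$, and averaging over cells absorbs this.

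\subsection{One weight}

Suppose $n'$ histories per group are available, fix $\lambda$, and put $m=n'/8$. Take four disjoint batches of comparison units and two of treated units, with independent Poisson$(m)$ sizes. Record one outcome from each unit, as follows.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=3pt]
\item In one comparison batch, use a date drawn from $\lambda$, independently for each unit. Call the cell counts $X_k$.
\item In a second comparison batch use date $1$, and in one treated batch use dates drawn from $\lambda$. Call the combined counts $X_k'$.
\item Repeat with the other three batches, and let $W_k$ be their total count in cell $k$.
\end{itemize}
Since no unit contributes two outcomes, dependence across dates plays no role. For a parameter $\ell\ge1$, set
\[
B=e^{11\ell},\qquad v_k=2W_k+50\ell,\qquad \delta_k=\sqrt{v_k/\ell^3},\qquad r_k=8\ell^2\delta_k .
\]
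With $\clip_a(x)=\max\{-a,\min(x,a)\}$, the statistic is
\[
T_\lambda=\sum_{k=1}^K\Bigl\{\clip_{B\delta_k}\phi_{\delta_k}(X_k,X_k')+2B\,[X_k-X_k'-r_k]_+\Bigr\}.
\]
If a sample runs out of units, set $T_\lambda=0$.

\begin{proposition}[One weight]\label{prop:one}
Let $h=Ke^{-25\ell}\le m$ and $\Gamma=\{K(14m+50K\ell)/\ell^3\}^{1/2}$. For every $P$ and $\lambda$, with probability at least $1-8e^{-h}$,
\[
\tfrac12m\,b(\lambda)-12\Gamma\le T_\lambda\le3Bm\,b(\lambda)+12\Gamma .
\]
\end{proposition}

The proof is in Appendix~\ref{sec:one}. The error probability is exponentially small, so many weights can be tested together.

\subsection{All weights}

Let $\widetilde z_\lambda$ be the empirical version of $z_\lambda$ from a pilot of $n'$ histories per group. Put $e_\lambda=z_\lambda-\widetilde z_\lambda$ and $\sigma=\sqrt{K/n'}$.

\begin{lemma}[Pilot error]\label{lem:pilot}
We have $\E\|e_s\|_2^2\le9/n'$ and $\E\|e_s\|_1\le3\sigma$. If $\Phi$ is convex and $1$-Lipschitz in $\|\cdot\|_1$, then with probability at least $1-\alpha/4$,
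\[
\sup_\lambda\Phi(e_\lambda)\le\max_s\E\Phi(e_s)+\sqrt{10\log(4J/\alpha)/n'} .
\]
\end{lemma}

\begin{proof}
The vector $e_s$ is a signed sum of three empirical errors, each of mean squared norm at most $1/n'$. Minkowski's and the Cauchy--Schwarz inequalities give the moment bounds. Changing one history moves $\Phi(e_s)$ by at most $4/n'$ in the comparison group and $2/n'$ in the treated group. Apply McDiarmid's inequality at each date, a union bound, and convexity.
\end{proof}

A fixed net of weights would need a mesh that shrinks with $n$. The next result uses the pilot to obtain a number of classes that depends only on $J$ and $K/J$.

\begin{proposition}[Finitely many classes]\label{prop:classes}
Let $\kappa=K/J\ge\kappa_0$, for a large enough $\kappa_0=\kappa_0(\alpha)$, and let $\eta=\kappa^{-1/4}$. The pilot determines at most $\kappa^{2J}$ disjoint subsets of $\Delta_S$ with the following property. With probability at least $1-\alpha/2$, their union contains $\Lambda_0(P)$, and $b$ varies by at most $14\eta\sigma$ on each of them.
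\end{proposition}

The proof is in Appendix~\ref{sec:classes}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\rho=1$, retain every weight. Assume $\rho<1$.

Suppose first that $\kappa<\kappa_0$. Use the whole sample as the pilot and put $\varepsilon=3\sigma+\sqrt{10\log(4J/\alpha)/n}$. By Lemma~\ref{lem:pilot} with $\Phi=\|\cdot\|_1$, the plug-in rule $\{\lambda:\sum_k[\widetilde z_{\lambda,k}]_-\le\varepsilon\}$ is $2\varepsilon$-sharp. Since $L$ is bounded, $2\varepsilon\le C\rho$.

Now let $\kappa\ge\kappa_0$, enlarging $\kappa_0$ as needed. Take $n'=\lfloor n/2\rfloor$ and $\ell=(\log\kappa)/50\ge1$. Then $h=J\sqrt\kappa$ and $B\eta=e^{-3\ell/2}$. Because $\rho<1$, we have $n>K/L$, so $m\ge n/24\ge K/\sqrt\kappa=h$.

Form the classes of Proposition~\ref{prop:classes} from the first half of each sample and pick a representative $\lambda$ of each. Compute $T_\lambda$ from the second half. Let $\widehat\Lambda$ be the union of the classes with $T_\lambda\le13\Gamma$.

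Conditional on the pilot, the bounds of Proposition~\ref{prop:one} hold for all representatives except with probability at most $8\kappa^{2J}e^{-J\sqrt\kappa}\le\alpha/2$. Work on this event and that of Proposition~\ref{prop:classes}.

If a class contains a coherent weight, its representative has $b(\lambda)\le14\eta\sigma$. Then
\[
3Bm\,b(\lambda)\le42B\eta m\sigma\le15e^{-3\ell/2}\sqrt{Km}\le\Gamma,
\]
and the class is retained. If a class is retained, its representative has $b(\lambda)\le50\Gamma/m$. Every member therefore has deficit at most
\[
\frac{51\,\Gamma}m\le C\Bigl\{\sqrt{\frac K{m\ell^3}}+\frac K{m\ell}\Bigr\}\le C\rho .\qedhere
\]
\end{proof}

\section{Conclusion}

The sharp set under historical transport can be recovered from a sample to the resolution \eqref{eq:rate}, and no better. With a short history, this takes fewer observations than estimating the distributions that define the set. With as many dates as cells, the plug-in rule already has the optimal order.

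These are statements about rates. Our constants are very large, and we do not claim that the procedure beats the studentized test of Hounyo (2026) on grids of the size used there. The bounds and the test are shown to be optimal only for $J\le\sqrt K$, whereas Theorem~\ref{thm:main} covers every $J$. Clustered sampling is outside our analysis.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}
\bigskip
\begin{center}\Large\bfseries Appendix\end{center}

\section{Inference: Proofs}

\subsection{Proof of Proposition~\ref{prop:one}}\label{sec:one}

Extend both samples to infinite i.i.d.\ sequences. A Poisson variable with mean at most $4m$ exceeds $8m$ with probability at most $e^{4m(e-1)-8m}\le e^{-m}$. The extension therefore changes $T_\lambda$ with probability at most $2e^{-h}$.

In the extended experiment all the counts are independent and Poisson. Write $D_k=X_k-X_k'$. Its mean is $u_k=-mz_{\lambda,k}$ and its variance is $w_k=\E W_k$. Thus $\sum_k[u_k]_+=m\,b(\lambda)$ and $\sum_kw_k=3m$.

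\paragraph{Conditional means.} Condition on $W=(W_k)$ and call cell $k$ \emph{good} if $w_k\le v_k$. Let $\psi_k$ be the $k$th summand of $T_\lambda$. We claim that
\begin{equation}\label{eq:mean}
\tfrac12[u_k]_+-\epsilon_k\le\E(\psi_k\mid W)\le3B[u_k]_++\epsilon_k,\qquad \epsilon_k=3\delta_k+3B\sqrt{w_k}\,\mathbf 1\{w_k>v_k\}.
\end{equation}
Drop the index, and suppose first that the cell is good. If $u\le2r=16\ell^2\delta$, Lemma~\ref{lem:score} gives $\E\phi_\delta^2\le\delta^2e^{8\ell+3\ell}=B\delta^2$. Since $[|x|-a]_+\le x^2/(4a)$,
\begin{equation}\label{eq:clip}
|\E\clip_{B\delta}\phi_\delta-F(u)|\le\delta/4\qquad(u\le2r).
\end{equation}
For $0<\theta\le1$, $\E e^{\theta(D-u)}\le e^{w\theta^2}$. Taking $\theta=4\sqrt{\ell/v}$ and using $[x]_+\le e^{\theta x}/\theta$, we get
\[
\E[D-r]_+\le[u]_++\theta^{-1}e^{-\theta r+v\theta^2}=[u]_++\tfrac14\ell\delta e^{-16\ell}\le[u]_++\frac\delta{4B}.
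\]
The clipped term has mean at most $2\delta$ if $u\le\delta$, by \eqref{eq:F} and \eqref{eq:clip}. If $u>\delta$, it is at most $B\delta\le Bu$. This proves the upper bound in \eqref{eq:mean}.

For $u\le2r$, the lower bound follows from \eqref{eq:F} and \eqref{eq:clip}. For $u>2r$, Jensen's inequality gives $\E\psi\ge-B\delta+2B(u-r)\ge B(u-\delta)\ge u/2$.

If the cell is not good, then $\delta\le\sqrt w$ and $r\le8\sqrt{\ell w}\le B\sqrt w$. The clipped term is at most $B\sqrt w$ in absolute value, and $[u]_+-r\le\E[D-r]_+\le[u]_++\sqrt w$. Both bounds in \eqref{eq:mean} follow.

\paragraph{The counts $W_k$.} Cell $k$ fails to be good with probability at most $e^{w_k/2-25\ell}\,\E e^{-W_k}\le e^{-25\ell}$. By independence and Markov's inequality for the exponential, more than $3h$ cells fail with probability at most $e^{(e-1)h-3h}\le e^{-h}$. Likewise, $\sum_kW_k>7m$ has probability at most $e^{3m(e-1)-7m}\le e^{-h}$.

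Outside these two events, $\sum_kv_k\le14m+50K\ell$, and so $\sum_k\delta_k\le\Gamma$. Note that
\begin{equation}\label{eq:Bh}
B\sqrt h=\sqrt K\,e^{-3\ell/2}\le\sqrt{K/\ell^3}.
\end{equation}
By Cauchy--Schwarz, the sum of $B\sqrt{w_k}$ over the failing cells is at most $B\sqrt{9hm}\le\Gamma$. Hence $\sum_k\epsilon_k\le6\Gamma$.

\paragraph{Fluctuations.} Fix $W$ outside the two events. By Hoeffding's inequality and \eqref{eq:Bh}, the sum of the clipped terms is within $B(2h\sum_k\delta_k^2)^{1/2}\le2\Gamma$ of its mean, except with probability $2e^{-h}$.

For $H_k=[D_k-r_k]_+$, take an independent copy $\widetilde D_k$ of $D_k$. Symmetrization and the Lipschitz property of $[\cdot]_+$ give, for $|\theta|\le1$,
\[
\E e^{\theta(H_k-\E H_k)}\le\E\cosh\{\theta(D_k-\widetilde D_k)\}=e^{2w_k(\cosh\theta-1)}\le e^{2w_k\theta^2}.
\]
Choose $\theta=\pm\sqrt{h/m}$. Then $\sum_kH_k$ is within $7\sqrt{hm}$ of its mean, except with probability $2e^{-h}$. By \eqref{eq:Bh}, $14B\sqrt{hm}\le4\Gamma$.

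Thus $|T_\lambda-\E(T_\lambda\mid W)|\le6\Gamma$. Sum \eqref{eq:mean} over $k$. The exceptional probabilities add up to at most $8e^{-h}$.\qed

\subsection{Proof of Proposition~\ref{prop:classes}}\label{sec:classes}

Put $R=\sigma/(\eta K)$ and $\Phi(e)=\sum_k[|e_k|-R]_+$. Then $\E\Phi(e_s)\le\E\|e_s\|_2^2/(4R)\le\frac94\eta\sigma$. For large $\kappa_0$, $\eta^2K=J\sqrt\kappa\ge40\log(4J/\alpha)$, so the deviation term in Lemma~\ref{lem:pilot} is at most $\eta\sigma/2$. Two applications of that lemma show that, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:pilot}
\sup_\lambda\|e_\lambda\|_1\le4\sigma,\qquad\sup_\lambda\Phi(e_\lambda)\le3\eta\sigma .
\end{equation}

\paragraph{Construction.} Discard the weights for which $\Psi(\lambda)=\sum_k[-\widetilde z_{\lambda,k}-R]_+$ exceeds $3\eta\sigma$. Place $\lceil2/\eta^2\rceil+1\le4/\eta^2$ equally spaced thresholds $y_i$ from $-R$ to $R$. Their spacing is at most $\eta\sigma/K$. Put two remaining weights in the same class if they have the same values of
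\[
\lfloor J\lambda_s/\eta\rfloor\quad\text{for all }s,\qquad\text{and}\qquad\mathbf 1\{\widetilde z_{\lambda,k}\ge y_i\}\quad\text{for all }k,i .
\]

The first list is a vector of $J$ nonnegative integers with sum at most $J/\eta$. It takes at most $\binom{\lfloor J/\eta\rfloor+J}{J}\le(2e/\eta)^J$ values. The second records the position of $\lambda$ relative to at most $4K/\eta^2$ affine hyperplanes in $\mathbb R^J$. Recall that $N\ge J$ hyperplanes cut $\mathbb R^J$ into at most $\sum_{i\le J}\binom Ni\le(eN/J)^J$ regions. The same bound covers weak inequalities, since we may lower the thresholds slightly. The number of classes is therefore at most $(8e^2\kappa^{7/4})^J\le\kappa^{2J}$.

\paragraph{Verification.} Assume \eqref{eq:pilot}. If $\lambda$ is coherent, then $-\widetilde z_\lambda\le e_\lambda$ in every cell. Hence $\Psi(\lambda)\le\Phi(e_\lambda)\le3\eta\sigma$, and $\lambda$ is not discarded.

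For real $a$ and $e$,
\[
\bigl|[a+e]_--[-a-R]_+-[\clip_R(a)+e]_-\bigr|\le[|e|-R]_+ .
\]
Indeed, the expression inside the absolute value is zero for $|a|\le R$. It equals $[a+e]_--[R+e]_-$ for $a>R$, and $[a+e]_+-[e-R]_+$ for $a<-R$. In both cases the two terms lie between $0$ and $[|e|-R]_+$.

Let $\bar b(\lambda)=\sum_k[\clip_R(\widetilde z_{\lambda,k})+e_{\lambda,k}]_-$. Summing the last display over cells shows that $-3\eta\sigma\le b(\lambda)-\bar b(\lambda)\le6\eta\sigma$ for every weight that is not discarded.

Now let $\lambda,\lambda'$ share a class. Their clipped coordinates differ by at most $\eta\sigma/K$ each. Also $\|\lambda-\lambda'\|_1\le\eta$, so $\|e_\lambda-e_{\lambda'}\|_1\le4\eta\sigma$. Hence $|\bar b(\lambda)-\bar b(\lambda')|\le5\eta\sigma$ and $|b(\lambda)-b(\lambda')|\le14\eta\sigma$.\qed

\section{The Lower Bound}\label{sec:lower}

All the laws in this section have independent dates.

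\subsection{Many dates}\label{sec:dates}

Use two cells. Under $P_0$, all treated laws are $(0,1)$ and all comparison laws are $(\frac12,\frac12)$, so every weight is coherent. Under $P_s$, change $p_{0,s}$ to $(\frac12+\gamma,\frac12-\gamma)$, where
\[
4\gamma^2=\min\bigl\{1,\ n^{-1}\log\{1+(1-2\alpha)^2J\}\bigr\}.
\]
Date $s$ then has deficit $\gamma$, and the other dates remain coherent.

Suppose a rule is $\tau$-sharp with $\tau<\gamma$. It retains all $J$ vertices of $\Delta_S$ with probability at least $1-\alpha$ under $P_0$, and at most $\alpha$ under each $P_s$. But the uniform mixture of the sample laws under the $P_s$ has $\chi^2$-divergence $\{(1+4\gamma^2)^n-1\}/J\le(1-2\alpha)^2$ from the sample law under $P_0$. Their total-variation distance is thus at most $(1-2\alpha)/2$, a contradiction. Hence
\[
\tau^*\ge c\min\{1,\sqrt{\log(eJ)/n}\}.
\]
This accounts for the third term of \eqref{eq:rate}, and for the whole rate when $K$ is bounded by a constant.

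\subsection{Two priors}

The next lemma is a variant of the construction of Juditsky and Nemirovski (2002). The bound on the mean is what lets us treat sparse cells.

\begin{lemma}\label{lem:priors}
For each integer $M\ge1$ there are laws $\pi_0,\pi_1$ on $[0,1]$ with the same first $M$ moments, such that $\pi_0$ is supported on $[1/(4M^2),1]$, $\pi_1\{0\}\ge1/3$, and their mean is at most $3/(4M^2)$.

If $a>0$ and $A=e^{-3}\max\{\sqrt{aM},M\}$, the two mixtures of Poisson$(a+A\xi)$ over $\xi\sim\pi_0$ and $\xi\sim\pi_1$ are within $e^{-M}$ in total variation.
\end{lemma}

\begin{proof}
Take the Fej\'er kernel
\[
\mathsf F(x)=\frac{\sin^2(Mx/2)}{M\sin^2(x/2)}=\sum_{|j|<M}\Bigl(1-\frac{|j|}M\Bigr)e^{\mathrm ijx}.
\]
The average of $\mathsf F^2$ over the circle is $I=(2M^2+1)/(3M)$. Put mass $\mathsf F(x)^2/(3MI)$ at $\xi=\sin^2(x/2)$, where $x$ runs over the points $(2j+1)\pi/(3M)$ for $\pi_0$ and $2j\pi/(3M)$ for $\pi_1$, with $0\le j<3M$.

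On either set of points, the average of a trigonometric polynomial of degree below $3M$ equals its average over the circle. Since $\mathsf F^2\xi^i$ has degree at most $2M-2+i$, both measures have mass one and their first $M$ moments agree. Next, $\sin(\pi/(6M))\ge1/(2M)$ and $\pi_1\{0\}=M^2/(2M^2+1)$. Finally, $\mathsf F^2\xi=\mathsf F\cdot(1-\cos Mx)/(2M)$ has average $1/(2M)$, so the mean is $1/(2MI)\le3/(4M^2)$.

For the second claim, put $\bar\theta=a+A$. Under Poisson$(\bar\theta)$, the likelihood ratios of Poisson$(\theta)$ and Poisson$(\theta')$ have inner product $\exp\{(\theta-\bar\theta)(\theta'-\bar\theta)/\bar\theta\}$. Here $\theta-\bar\theta\in[-A,0]$ and $A^2/\bar\theta\le\min\{A,A^2/a\}\le e^{-3}M$. Expand the exponential. The terms of order at most $M$ cancel between the two mixtures, so by Cauchy--Schwarz their squared $L^1$ distance is at most
\[
\sum_{i>M}\frac{(e^{-3}M)^i}{i!}\le\sum_{i>M}e^{-2i}\le e^{-2M}.\qedhere
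\]
\end{proof}

\subsection{Many cells}\label{sec:cells}

The construction hides many binary choices, one for each pair of dates, that a sharp rule would have to make correctly.

Let $\epsilon=(1-2\alpha)/10$ and let $K\ge K_0$, for a large enough $K_0=K_0(\alpha)$. Set
\[
D=\min\bigl\{\max(1,\lfloor J/2\rfloor),\lfloor K/K_0\rfloor\bigr\},\qquad q=\Bigl\lfloor\frac{K-1}{2D}\Bigr\rfloor,\qquad N=2Dq,\qquad M=\Bigl\lceil\log\frac{2q}\epsilon\Bigr\rceil .
\]
Then $q\ge K_0/4$, $K/2\le N<K$ and $M\le CL$. Let
\[
a=\max\Bigl\{\frac{2n\log(e/\epsilon)}N,\ \frac1M\Bigr\},\qquad\gamma=\frac A{4M^2},
\]
with $A$ as in Lemma~\ref{lem:priors}. Then $\gamma\le a$ and
\begin{equation}\label{eq:gap}
\frac\gamma a=\frac1{4e^3}\max\Bigl\{\frac1{aM},\frac1{\sqrt{aM^3}}\Bigr\}\ge c\min\Bigl\{1,\ \frac K{nL}+\sqrt{\frac K{nL^3}}\Bigr\}.
\end{equation}

\paragraph{The laws.} Divide the first $N$ cells into consecutive blocks of $q$ cells, labelled $(j,i)$ with $1\le j\le D$ and $i\in\{0,1\}$. Draw $\omega$ uniformly from $\{0,1\}^D$. Given $\omega$, draw the $\xi_k$ independently, from $\pi_0$ in block $(j,\omega_j)$ and from $\pi_1$ in block $(j,1-\omega_j)$. Put
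\[
\theta_k=a+A\xi_k,\qquad\Sigma=\sum_{k\le N}\theta_k,\qquad p_{0,1,k}=\theta_k/\Sigma\quad(k\le N).
\]
The mean $\bar\Sigma$ of $\Sigma$ does not depend on $\omega$ and lies in $[Na,4Na]$. Given $\omega$, the variance is at most $3NA^2/(4M^2)=12NM^2\gamma^2$. By Chebyshev's inequality, the event
\[
\mathcal E=\{|\Sigma-\bar\Sigma|\le N\gamma/8\}
\]
fails with probability at most $768M^2/N\le\epsilon$.

Assume for now that $J\ge2$, and assign one historical date to each block. All treated laws are concentrated on cell $K$. At the date of a block, the comparison law spreads mass
\[
\beta=Dq(a+\gamma/2)/\bar\Sigma\le3/4
\]
evenly over that block and puts the rest on cell $K$. Any remaining dates have the same laws as date $(1,0)$. None of these historical laws is random.

For $\omega'\in\{0,1\}^D$, let $\lambda^{\omega'}$ put weight $1/D$ on each date $(j,\omega'_j)$. Its candidate is nonnegative outside the selected blocks. Inside them,
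\[
\Sigma\,z_{\lambda^{\omega'},k}=\theta_k-(a+\gamma/2)\Sigma/\bar\Sigma .
\]
On $\mathcal E$ we have $|\Sigma/\bar\Sigma-1|\le\gamma/(8a)$. It follows that $\Sigma\le\frac92Na$ and
\begin{equation}\label{eq:threshold}
a+\gamma/4\le(a+\gamma/2)\Sigma/\bar\Sigma\le a+3\gamma/4 .
\end{equation}
Under $\pi_0$, $\theta_k\ge a+\gamma$. So on $\mathcal E$ the weight $\lambda^\omega$ is coherent and the model holds. For any $\omega'$, each selected cell with $\xi_k=0$ contributes at least $\gamma/(4\Sigma)\ge\gamma/(18Na)$ to $b(\lambda^{\omega'})$.

\paragraph{The experiment.} Give an observer independent Poisson$(\theta_k)$ counts. Since $\Sigma\ge2n\log(e/\epsilon)$, their total is below $n$ with probability at most $e^{n-\Sigma/2}\le\epsilon$. Otherwise, listing the counted observations in random order and keeping the first $n$ gives an i.i.d.\ sample from $p_{0,1}$. The observer can simulate all other data and run a given $\tau$-sharp rule.

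Changing $\omega_j$ changes the marginal laws of $2q$ independent counts. By Lemma~\ref{lem:priors}, this moves the law of the data by at most $2qe^{-M}\le\epsilon$. Every estimator $\widehat\omega$ therefore has
\begin{equation}\label{eq:assouad}
\Pp(\widehat\omega_j\ne\omega_j)\ge(1-\epsilon)/2\qquad\text{for each }j .
\end{equation}

\paragraph{The reduction.} Let $\widehat\omega$ be the first $\omega'$, in a fixed order, with $\lambda^{\omega'}\in\widehat\Lambda$. Define it arbitrarily if there is none or if the total count is below $n$. Let $Z$ be the fraction of indices $j$ for which $\widehat\omega_j\ne\omega_j$ and block $(j,1-\omega_j)$ has at least $q/4$ cells with $\xi_k=0$. By Hoeffding's inequality, that block has fewer with probability at most $e^{-q/72}\le\epsilon$. With \eqref{eq:assouad}, this gives $\E Z\ge\frac12-2\epsilon$.

With probability at least $1-\alpha-2\epsilon$, the event $\mathcal E$ occurs, the total count is at least $n$, and the inclusions in \eqref{eq:sharp} hold. Then $\lambda^\omega\in\widehat\Lambda$, so $\lambda^{\widehat\omega}\in\widehat\Lambda$ as well, and
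\begin{equation}\label{eq:Z}
\tau\ge b(\lambda^{\widehat\omega})\ge ZD\cdot\frac q4\cdot\frac\gamma{18Na}=\frac{Z\gamma}{144a}.
\end{equation}
Since $Z\le1$, we obtain $\frac12-2\epsilon\le\alpha+2\epsilon+144a\tau/\gamma$. That is, $\tau\ge\epsilon\gamma/(144a)$.

If $J=1$, then $D=1$. Keep only date $(1,0)$, and set $\widehat\omega=0$ if its weight is retained and $\widehat\omega=1$ otherwise. On the same event, $\omega=0$ forces $\widehat\omega=0$. Hence $Z=1$ is possible only if $\omega=1$ and the weight is retained. The inequality $\tau\ge Z\gamma/(144a)$ of \eqref{eq:Z} again holds, with the same conclusion.

Together with \eqref{eq:gap} and Section~\ref{sec:dates}, this proves the lower bound in Theorem~\ref{thm:main}. For $J\ge2$, the guarantee \eqref{eq:sharp} was used only at laws with a coherent weight.\qed

\subsection{The endpoint of a policy bound}\label{sec:endpoint}

We prove the last claim of Corollary~\ref{cor:bounds}. Use the construction of Section~\ref{sec:cells} with $D=1$. Since $J\le\sqrt K$, we still have $M\le CL$, and \eqref{eq:gap} gives $\gamma/a\ge c\rho$. The event $A_q$ is block $(1,0)$.

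Let $p=\mu_{0,1}(A_q)$. The difference between the two block totals of $\theta$ has mean zero and variance at most $12NM^2\gamma^2$, and $\Sigma\ge Na$. For large $K$, it follows that $|p-\frac12|\le\gamma/(200a)$ except with probability $\epsilon$. Assume this bound and $\mathcal E$. If $\lambda$ puts total weight $y$ on date $(1,0)$ and its copies, then $\mu_\lambda(A_q)=p-\beta y$.

When $\omega=0$, the value $y=1$ is coherent. Thus $\inf\Theta_0(q)\le\frac12-\beta+\gamma/(200a)$.

When $\omega=1$, the block has at least $q/4$ cells with $\xi_k=0$, except with probability $\epsilon$. If a law $Q$ is within $\tau$ of $\mu_\lambda$, then $b(\lambda)\le\tau$. These cells and \eqref{eq:threshold} then force
\[
\beta y\le\frac{qa}\Sigma+4\tau\le\beta-\frac{q\gamma}{4\Sigma}+4\tau\le\beta-\frac\gamma{36a}+4\tau .
\]
For $\tau\le\gamma/(400a)$, this gives
\[
Q(A_q)\ge p-\beta+\frac\gamma{36a}-5\tau\ge\frac12-\beta+\frac\gamma{100a}.
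\]
The lower endpoint of any interval between $\Theta_0(q)$ and $\Theta_\tau(q)$ therefore reveals $\omega$. A rule that produced such an interval with probability $1-\alpha$ would estimate $\omega$ with error probability at most $\alpha+4\epsilon=\frac12-\epsilon$. This contradicts \eqref{eq:assouad}.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. (2014). A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.
\item Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.
\item Ban, K\'edagni, Chen and Denteh (2026). Paper on robust difference-in-differences, as cited in Hounyo (2026).
\item Belloni, A., F. Bugni and V. Chernozhukov (2018). Subvector inference in partially identified models with many moment inequalities. arXiv:1806.11466.
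\item Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electronic Journal of Statistics} 12. arXiv:1702.03760.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Canonne, C. L., A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. \emph{Conference on Learning Theory}. arXiv:2106.13414.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies} 86, 1867--1900.
\item Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75, 1243--1284.
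\item Hounyo, U. (2026). Probability-feasible historical transport: Sharp bounds and falsification tests for distributional pre-trend designs. arXiv:2611.29632.
\item Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. \emph{Econometrica} 72, 1845--1857.
\item Jiao, J., Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory} 64. arXiv:1705.00807.
\item Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30, 498--527.
\item Kania, L., T. Manole, L. Wasserman and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
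\item Roth, J. and P. H. C. Sant'Anna (2023). When is parallel trends sensitive to functional form? \emph{Econometrica} 91, 737--747.
\item Valiant, G. and P. Valiant (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{ACM Symposium on Theory of Computing}.
\item Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.
\end{list}}

\end{document}
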